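\documentclass[11pt]{article}
\usepackage[a4paper, total={6.7in, 10in}]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[capitalise]{cleveref}
\crefname{equation}{}{}
\crefname{assumption}{Assumption}{Assumptions}
\crefname{condition}{Condition}{Conditions}
\crefname{property}{Property}{Properties}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\newcommand{\f}[1]{\mathbf{#1}}
\newcommand{\lr}[1]{\left\langle #1 \right\rangle}
\newcommand{\LH}{L_{\mathbf{H}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Lm}{\Lambda_{\max}}

\title{The Price of Restarting:\\ Operation Complexity of Newton--Krylov Methods}
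\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated Newton methods restart a Krylov solver at every outer iteration. On a quadratic with condition number $\kappa$, they reduce the optimality gap by a constant factor with $\Oh(\sqrt{\kappa})$ gradients and Hessian-vector products, as does Nesterov's accelerated gradient method. One may hope that a careful coupling of the inner and outer iterations, such as the Faithful-Newton framework of Lim and Roosta, extends this guarantee to all smooth strongly convex functions.

We prove that no coupling does. We construct a function on which every sequence of Newton--Krylov steps that stays in the initial sub-level set needs $\Omega(\kappa^{2/3})$ operations. The inner solver, stopping rule, regularization and step-size are arbitrary, and may be chosen with full knowledge of the function. The separation persists under a Lipschitz Hessian: for convex problems it is $\Omega(\varepsilon^{-11/18})$ against $\Oh(\varepsilon^{-1/2})$. For $M$-quasi-self-concordant functions, a class containing the logistic and cross-entropy losses, we determine the loss up to logarithms. With strong convexity parameter $\mu$ and initial gap at most $\mu R^2$, the optimal operation complexity of Newton--Krylov methods whose iterates keep a gap of this order is $\tilde\Theta((1+MR)^{1/3}\sqrt{\kappa})$ for all $MR\le\sqrt{\kappa}$.
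\end{abstract}

\section{Introduction}
We study the unconstrained problem
\begin{align}\label{eq:min}
    \min_{\f{x}\in\R^d} f(\f{x}),
\end{align}
with $f$ smooth and convex, when $d$ is so large that the Hessian is available only through its products with vectors. The standard second-order approach to \cref{eq:min} is then the truncated Newton, or Newton--Krylov, method \cite{dembo}. At the iterate $\f{x}_k$, an inner solver is started from zero on the system $\f{H}_k\f{s}=-\f{g}_k$, possibly regularized, and is stopped early. The outer solver moves along the result, so that
\begin{align}\label{eq:nk}
    \f{x}_{k+1}-\f{x}_k\in\mathcal{K}_{t_k}(\f{H}_k,\f{g}_k)\triangleq\text{Span}\{\f{g}_k,\f{H}_k\f{g}_k,\ldots,\f{H}_k^{t_k-1}\f{g}_k\}.
\end{align}
Adding a multiple of the identity to $\f{H}_k$ does not change this subspace. Hence \cref{eq:nk} describes Newton-CG, Newton-MR \cite{newtonmr}, the Steihaug and Lanczos trust-region methods \cite{steihaug,gltr}, and Krylov implementations of cubic and gradient regularization \cite{arc,krylovcrn}. The natural measure of cost for all of them is the \emph{operation complexity}, which counts function values, gradients and Hessian-vector products.

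Lim and Roosta \cite{fn} asked whether a method this close to the classical one can equal or improve the global guarantees of gradient descent (GD). Their Faithful-Newton (FN) framework judges each inner iterate by its effect on $f$, so the choice of inner solver enters the outer analysis. With the conjugate residual (CR) method inside, they show that convergence on strongly convex problems is either superlinear, or linear at a cost of $\Oh(\sqrt{\kappa}\ln\kappa\ln(1/\varepsilon))$ operations. The second bound is within a logarithm of Nesterov's accelerated gradient method (NAG) \cite{nesterov}, which is optimal \cite{ny}. There is further encouragement from nonconvex optimization, where Newton-CG attains the $\tilde\Oh(\varepsilon^{-7/4})$ operation complexity of accelerated first-order methods \cite{royer}.

For convex problems, however, the Hessian-free methods known to match NAG globally all leave the class \cref{eq:nk}. Carmon et al.\ \cite{optms} run CR at extrapolated points, and Tupitsa \cite{tupitsa} adds directions accumulated over earlier iterations. Within the class, the only general lower bound we know is the $\Omega(\sqrt\kappa)$ bound from quadratics, which applies to NAG as well. This leaves the following question.

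\begin{quote}
\textit{Can some choice of inner solver, stopping rule, regularization and line-search make the truncated Newton method as efficient as accelerated gradient descent? If not, what is the best operation complexity it can have?}
\end{quote}

We answer the first part negatively. We answer the second, up to logarithms, for quasi-self-concordant functions \cite{bach,doikov}, a class that contains the test problems of \cite{fn}. \cref{tab} summarizes the results.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Methods} & \textbf{Hessian Regularity} & \textbf{Operation Complexity}\\
\hline
\multicolumn{3}{|c|}{\textbf{Strongly Convex} (gap reduced by a constant factor)}\\
\hline
GD & none & $\Oh(\kappa)$\\
NAG \cite{nesterov} & none & $\Oh(\sqrt\kappa)$\\
\textbf{Any Newton--Krylov} (\cref{cor:sc}) & none & $\Omega(\kappa^{2/3})$\\
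\textbf{Any Newton--Krylov} (\cref{cor:sc}) & Lipschitz$^{*}$ & $\Omega((\LH R/\mu)^{1/9}\sqrt\kappa)$\\
\textbf{Best Newton--Krylov} (\cref{cor:tight}) & quasi-self-concordant$^{**}$ & $\tilde\Theta((1+MR)^{1/3}\sqrt\kappa)$\\
\hline
\multicolumn{3}{|c|}{\textbf{Convex}}\\
\hline
GD & none & $\Oh(\varepsilon^{-1})$\\
NAG \cite{nesterov} & none & $\Oh(\varepsilon^{-1/2})$\\
Hessian-free, with memory \cite{optms,tupitsa} & Lipschitz & $\Oh(\varepsilon^{-1/2})$\\
\textbf{Any Newton--Krylov} (\cref{cor:cvx}) & Lipschitz & $\Omega(\varepsilon^{-11/18})$\\
\hline
\end{tabular}
\caption{The gradient is Lipschitz in every row. The rows in bold concern value-confined methods (\cref{cond}), which include all descent methods. (*) For $\LH R/\mu$ between a power of $\ln\kappa$ and $\kappa^{3/2}$. (**) For $MR\le\sqrt\kappa$.}
\label{tab}
\end{table}

The closest earlier lower bounds concern GD with step-sizes fixed in advance \cite{tsai,machen,jeong}. There the hard function may depend on the schedule, and adaptive or random step-sizes do escape the sharp bound \cite{divil,gsw}. Tsai et al.\ \cite{tsai} use quadratics to limit the number of long steps and a non-quadratic function to limit their size. Our instance divides the work in a similar way, but it must defeat all adaptive choices at once, including methods that see the Hessian and apply polynomials of high degree to it. Kuruzov et al.\ \cite{kuruzov} prove lower bounds for a different restricted class, exact subspace methods with prescribed memory. The scale $n^{-3/2}$ in our construction is the one familiar from oracle lower bounds for second-order and ball-constrained methods \cite{ass,ball}.

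\bigskip\noindent
\textbf{Contributions.}
\begin{enumerate}
\item We prove that Newton--Krylov descent methods need polynomially more operations than NAG (\cref{thm:lower}), on both strongly convex and convex problems (\cref{cor:sc,cor:cvx}). The bounds cover the FN framework with any Krylov inner solver. They rise to $\Omega(\kappa^{5/6})$ and $\Omega(\varepsilon^{-2/3})$ for methods that use the gradient norm as merit function.
\item We show that the lower bound is tight up to logarithms for quasi-self-concordant functions, by giving a Newton-CR method that attains it (\cref{thm:upper,cor:tight}).
\end{enumerate}

After fixing notation, we bound the number of small roots of a residual polynomial in \cref{sec:poly}. \cref{sec:lower} contains the lower bounds and \cref{sec:upper} the matching method. Two proofs are deferred to \cref{sec:deferred}.

\bigskip\noindent
\textbf{Notations and Definitions.}
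Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\f{g}(\f{x})=\nabla f(\f{x})$, $\f{H}(\f{x})=\nabla^2f(\f{x})$ and $\delta(\f{x})=f(\f{x})-f^*$, where $f^*=f(\f{x}^*)$ is the optimal value. A subscript $k$ means evaluation at $\f{x}_k$, and $\|\f{v}\|_{\f{H}}^2=\lr{\f{v},\f{Hv}}$. The symbols $\Oh$ and $\Omega$ hide absolute constants unless only the dependence on $\varepsilon$ is displayed. A tilde also hides logarithmic factors.

\begin{definition}[Newton--Krylov Sequence]
The points $\f{x}_0,\ldots,\f{x}_K$ form a Newton--Krylov sequence of work $W=\sum_{k<K}t_k$ if \cref{eq:nk} holds with integers $t_k\ge1$ for all $k<K$.
\end{definition}

A \emph{Newton--Krylov method} returns the last point of such a sequence. Building the $k$-th subspace takes one gradient and $t_k-1$ Hessian-vector products, so the method performs at least $W$ operations. Our lower bounds count only $W$. Line-searches, rejected steps and any other computation used to select the steps are free.

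\begin{assumption}[Smooth Strongly Convex Instance]\label{ass}
For some $0<\mu\le L$ and $R>0$, we have $\mu\f{I}\preceq\f{H}(\f{x})\preceq L\f{I}$ for all $\f{x}$, and $\delta_0\le\mu R^2$. We set $\kappa=L/\mu$.
\end{assumption}

\begin{definition}[Hessian Regularity]
The Hessian is $\LH$-Lipschitz if $\|\f{H}(\f{x})-\f{H}(\f{y})\|\le\LH\|\f{x}-\f{y}\|$ for all $\f{x},\f{y}$. A convex $C^3$ function is $M$-quasi-self-concordant if $D^3f(\f{x})[\f{u},\f{u},\f{v}]\le M\|\f{u}\|^2_{\f{H}(\f{x})}\|\f{v}\|$ for all $\f{x},\f{u},\f{v}$.
\end{definition}
By \cite[Lemma 2.5]{doikov}, quasi-self-concordance implies
\begin{align}\label{eq:stable}
    \f{H}(\f{y})\preceq e^{M\|\f{y}-\f{x}\|}\f{H}(\f{x}),\qquad\forall\f{x},\f{y}.
\end{align}

\begin{condition}[Confinement]\label{cond}
A sequence is \emph{value-confined} if $f(\f{x}_k)\le f(\f{x}_0)+\mu R^2$ for all $k$. It is \emph{gradient-confined} if $\|\f{g}_k\|\le\|\f{g}_0\|+\mu R$ for all $k$.
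\end{condition}

Armijo and Wolfe line-searches, trust-region ratio tests, the usual nonmonotone line-searches and the sufficient descent test of FN all keep $f(\f{x}_k)\le f(\f{x}_0)$. They therefore give value-confined sequences. Methods that decrease $\|\f{g}_k\|$, as in \cite{ew,newtonmr}, are gradient-confined. Value confinement by itself is no obstacle to acceleration, since the iterates of NAG satisfy $\delta_k\le2\delta_0$ \cite{nesterov}.

\section{Residual Polynomials of the Inner Solver}\label{sec:poly}
Whatever the inner solver, a step \cref{eq:nk} can be written as $\f{x}_{k+1}=\f{x}_k-q_k(\f{H}_k)\f{g}_k$ for a real polynomial $q_k$ of degree less than $t_k$. Its \emph{residual polynomial} is
\begin{align}\label{eq:res}
    P_k(\lambda)\triangleq1-\lambda q_k(\lambda)=\prod_{\zeta\in Z(P_k)}\left(1-\frac{\lambda}{\zeta}\right),
\end{align}
where $Z(P)$ lists the complex roots of $P$ with multiplicity. We use three classical facts.

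\begin{property}\label{prop}
Let $\kappa>1$, and let $P$ be a real polynomial of degree at most $W$.
\begin{enumerate}
\item[(i)] (Bernstein's lemma \cite[Section 5.5]{ransford}.) For every complex $\zeta$,
\[
|P(\zeta)|\le\exp\left(W\operatorname{arccosh}\frac{|\zeta-1|+|\zeta-\kappa|}{\kappa-1}\right)\max_{[1,\kappa]}|P|.
\]
\item[(ii)] If $\lambda_1,\ldots,\lambda_m$ are the zeros of the $m$-th Chebyshev polynomial of $[1,\kappa]$ and $W<m$, then $\max_{[1,\kappa]}P^2\le2\sum_jP(\lambda_j)^2$.
\item[(iii)] On a positive definite system with condition number at most $\kappa$, $t$ iterations of CR reduce the residual norm to at most $2\exp(-2t/\sqrt\kappa)$ times its initial value \cite{greenbaum}.
\end{enumerate}
\end{property}
For (ii), let $c_0,\ldots,c_{m-1}$ be the Chebyshev coefficients of $P$. Discrete orthogonality gives $\sum_jP(\lambda_j)^2\ge\frac m2\sum_lc_l^2$, while $|P|\le\sum_l|c_l|$ on the interval.

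A step can move far along a direction of low curvature only if its residual polynomial has roots near the origin. The next lemma shows that such roots are expensive. Apart from a logarithmic allowance, each root of modulus at most $a$ costs about $\sqrt{\kappa/a}$ in degree.

\begin{lemma}[Cost of Small Roots]\label{lem:roots}
Let $\kappa\ge2$ and $a\ge1$. If $P$ has degree at most $W$, $P(0)=1$, and $|P|\le B$ on $[1,\kappa]$, then
\[
\sum_{\zeta\in Z(P)}\min\left\{1,\frac{a}{|\zeta|}\right\}\le\ln B+12W\sqrt{\frac a\kappa}.
\]
\end{lemma}
\begin{proof}
Let $r\ge1$. On the circle $|\zeta|=er$,
\[
\frac{|\zeta-1|+|\zeta-\kappa|}{\kappa-1}\le1+\frac{2er+2}{\kappa-1}\le1+\frac{15r}{\kappa}.
\]
Since $\operatorname{arccosh}(1+x)\le\sqrt{2x}$, \cref{prop}(i) gives $\ln|P|\le\ln B+6W\sqrt{r/\kappa}$ on this circle. By Jensen's formula and $P(0)=1$, the same quantity bounds the number $N(r)$ of roots of modulus at most $r$. The sum in the statement equals $a\int_a^\infty N(r)r^{-2}\,dr$, and integrating gives the claim.
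\end{proof}

\section{Lower Bounds for Newton--Krylov Methods}\label{sec:lower}
Our instance is the sum of two functions of separate variables. The first places $n$ walls along the way to the minimizer, and forces the product of all the residual polynomials to make the sum in \cref{lem:roots}, with $a=16n$, of order $n$. The second is a quadratic, and forces the same product to be polynomially bounded on $[1,\kappa]$. For comparison, a Chebyshev polynomial of degree $\sqrt\kappa$ has only $\Oh(\sqrt n)$ roots below $16n$. The ratio $\sqrt n$ is the loss we shall prove.

Replacing $f(\f{x})$ by $\mu R^2f(\f{x}/R)$ maps Newton--Krylov sequences to Newton--Krylov sequences of the same work. We therefore build the instance for $\mu=R=1$. Let $\kappa\ge3$. Put $\beta=3$ for value-confined sequences and $\beta=3/2$ for gradient-confined ones, and let $n$ be an integer with
\begin{align}\label{eq:n}
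    160\ln\kappa\le n\le(\kappa/33)^{1/\beta}.
\end{align}
Let $m=\lceil\kappa\rceil$, and let $\lambda_1,\ldots,\lambda_m$ be the nodes in \cref{prop}(ii). For $\f{x}=(u,\f{y},\f{z})\in\R\times\R^n\times\R^m$, define
\begin{align}\label{eq:f}
    f(\f{x})=\frac12(u-1)^2+\frac12\|\f{y}\|^2+\sum_{i=1}^n\psi(w_i)+\frac12\sum_{j=1}^m\lambda_jz_j^2,\qquad w_i\triangleq\frac{u-i/n}{\sqrt n}-y_i.
\end{align}
The initial point has $u=0$, $\f{y}=\f{0}$, and $z_j=1/(2\kappa\sqrt m)$ for all $j$. To define $\psi$, fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1/2,\infty)$, and $\chi'\le3$. Let $S=16n^\beta$, $\psi(0)=\psi'(0)=0$, and either
\begin{align}\label{eq:psi}
    \psi''(w)=S\chi(n^{3/2}w)\qquad\text{or}\qquad\psi''(w)=\tfrac12(2S+1)^{\chi(n^{3/2}w)}-\tfrac12.
\end{align}
In both cases $\psi$ vanishes on $(-\infty,0]$. We call wall $i$ \emph{active} when $w_i>0$. We write $\f{v}=(u-1,\f{y})$, and we let $\f{a}_i\in\R^{1+n}$ be the gradient of $w_i$ with respect to $\f{v}$. Thus $\f{a}_i$ has the entry $n^{-1/2}$ at $u$, the entry $-1$ at $y_i$, and zeros elsewhere.

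\begin{lemma}\label{lem:inst}
The function \cref{eq:f} has the following properties.
\begin{enumerate}
\item[(a)] It is $C^\infty$ and satisfies \cref{ass} with $\mu=R=1$ and $L=\kappa$. With the first choice in \cref{eq:psi}, its Hessian is Lipschitz with $\LH=144n^{\beta+3/2}$. With the second, it is quasi-self-concordant with $M=5n^{3/2}\ln\kappa$.
\item[(b)] If $\delta(\f{x})\le1/5$, then $u>1/8$.
\item[(c)] Every sequence that starts at the initial point and is confined in the sense corresponding to $\beta$ satisfies
\begin{align}\label{eq:conf}
    \|\f{v}_k\|\le3,\qquad\|\f{z}_k\|\le3,\qquad w_{k,i}\le n^{-3/2},\qquad\forall k,i.
\end{align}
\end{enumerate}
\end{lemma}
These are direct computations, given in \cref{sec:deferred}. In the next two lemmas, $\f{x}_0,\ldots,\f{x}_K$ is a Newton--Krylov sequence for \cref{eq:f} that satisfies \cref{eq:conf}.

\begin{lemma}[Short Advances]\label{lem:step}
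Let $\f{e}_k\triangleq(P_k(1)-1)\f{v}_k$. For every $k<K$,
\begin{align}\label{eq:step}
    \f{v}_{k+1}-\f{v}_k-\f{e}_k\in\mathcal{V}_k\triangleq\text{\emph{Span}}\{\f{a}_i\mid w_{k,i}>0\}.
\end{align}
Moreover, if $U_k\triangleq\max_{j\le k}u_j\le1$, then $u_{k+1}\le U_k+2/n$.
\end{lemma}
\begin{proof}
The Hessian is block diagonal with respect to $(\f{v},\f{z})$. The $\f{v}$-blocks of $\f{g}_k$ and $\f{H}_k$ are
\[
\hat{\f{g}}=\f{v}_k+\sum_i\psi'(w_{k,i})\f{a}_i,\qquad\hat{\f{H}}=\f{I}+\sum_i\psi''(w_{k,i})\f{a}_i\f{a}_i^\top,
\]
and only active walls contribute to the sums. So $\hat{\f{g}}-\f{v}_k$ and the range of $\hat{\f{H}}-\f{I}$ lie in $\mathcal{V}_k$. Since $\lambda-1$ divides $q_k(\lambda)-q_k(1)$, we obtain $q_k(\hat{\f{H}})\hat{\f{g}}-q_k(1)\f{v}_k\in\mathcal{V}_k$. As $q_k(1)=1-P_k(1)$, this is \cref{eq:step}.

Among the vectors $\f{a}_1,\ldots,\f{a}_n$, only $\f{a}_i$ has a nonzero entry at $y_i$. Hence
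\begin{align}\label{eq:inactive}
    y_{k+1,i}=P_k(1)\,y_{k,i}\quad\text{whenever wall $i$ is inactive at $\f{x}_k$.}
\end{align}
Let $i\ge1$ be the smallest integer with $i/n\ge U_k$. Then $i\le n$, and $i/n\le U_k+1/n$ because $U_k\ge0$. If $j\le k$ and $y_{j,i}=0$, then $w_{j,i}\le0$, so $y_{j+1,i}=0$ by \cref{eq:inactive}. By induction $y_{k+1,i}=0$. The bound $w_{k+1,i}\le n^{-3/2}$ now reads $u_{k+1}\le i/n+1/n$.
\end{proof}

So about $n$ outer iterations are needed. It remains to exclude that they are cheap, as they would be if the method could advance by pushing against the active walls alone.

\begin{lemma}[Each Advance Needs Small Roots]\label{lem:phase}
Let $0\le a<b\le K$ be indices with $u_b=U_b$ and $u_b-u_a\ge2/n$. Then
\[
\sum_{k=a}^{b-1}\ \sum_{\zeta\in Z(P_k)}\min\left\{1,\frac{16n}{|\zeta|}\right\}\ge1.
\]
\end{lemma}
\begin{proof}
Unless indicated, sums over $k$ run from $a$ to $b-1$. The vector $\f{c}=(1,n^{-1/2},\ldots,n^{-1/2})$ has norm $\sqrt2$ and is orthogonal to every $\f{a}_i$. By \cref{eq:step},
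\begin{align}\label{eq:invariant}
    u_b-u_a+\frac{1}{\sqrt n}\sum_{i=1}^n(y_{b,i}-y_{a,i})=\sum_k\lr{\f{c},\f{e}_k}\le\sqrt2\sum_k\|\f{e}_k\|.
\end{align}
Let $e_{k,i}$ be the entry of $\f{e}_k$ at $y_i$. We claim that
\begin{align}\label{eq:y}
    y_{b,i}-y_{a,i}\ge-n^{-3/2}-\sum_k|e_{k,i}|,\qquad\forall i.
\end{align}
If wall $i$ is inactive at $\f{x}_a,\ldots,\f{x}_{b-1}$, this follows from \cref{eq:inactive}. Otherwise, let $l\in[a,b-1]$ be the first index at which it is active. Then $y_{l,i}-y_{a,i}=\sum_{k=a}^{l-1}e_{k,i}$ by \cref{eq:inactive}. Furthermore,
\[
y_{b,i}-y_{l,i}=\frac{u_b-u_l}{\sqrt n}+w_{l,i}-w_{b,i}\ge-n^{-3/2},
\]
because $u_b\ge u_l$, $w_{l,i}>0$ and $w_{b,i}\le n^{-3/2}$. This proves \cref{eq:y}.

Insert \cref{eq:y} into \cref{eq:invariant} and use $\sum_i|e_{k,i}|\le\sqrt n\|\f{e}_k\|$. We obtain
\[
\frac2n\le u_b-u_a\le\frac1n+(1+\sqrt2)\sum_k\|\f{e}_k\|.
\]
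Since $\|\f{e}_k\|\le3|P_k(1)-1|$, it follows that
\begin{align}\label{eq:drift}
    \sum_k|P_k(1)-1|>\frac{1}{8n}.
\end{align}
Let $\sigma_k=\sum_{\zeta\in Z(P_k)}1/|\zeta|$. If the lemma failed, every minimum in its statement would equal $16n/|\zeta|$, and we would have $\sum_k\sigma_k<1/(16n)$. By \cref{eq:res}, $|P_k(1)-1|\le e^{\sigma_k}-1\le2\sigma_k$ would then hold for each $k$, contradicting \cref{eq:drift}.
\end{proof}

\subsection{Strongly Convex Setting}
We now combine \cref{lem:roots,lem:step,lem:phase}.

\begin{theorem}[Operation Lower Bound]\label{thm:lower}
Let $\mu,R>0$, $\kappa\ge3$ and $\beta\in\{3,3/2\}$, and let the integer $n$ satisfy \cref{eq:n}. There are two $C^\infty$ instances of dimension at most $2\kappa$ that satisfy \cref{ass}, one with $\LH=144n^{\beta+3/2}\mu/R$ and one with $M=5n^{3/2}(\ln\kappa)/R$, on each of which the following holds. Every Newton--Krylov sequence that is value-confined (if $\beta=3$) or gradient-confined (if $\beta=3/2$), and that reaches $\delta_K\le\mu R^2/5$, has work
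\[
W\ge\frac{\sqrt{n\kappa}}{4000}.
\]
\end{theorem}
\begin{proof}
By scaling, it suffices to treat $\mu=R=1$ and the function \cref{eq:f}. By \cref{eq:n}, we have $160\le n\le\kappa/33$. We may assume $W<m$, since otherwise $W\ge\kappa\ge\sqrt{n\kappa}$. The product $P=\prod_{k<K}P_k$ has degree at most $W$, and $P(0)=1$.

The function is quadratic in $\f{z}$, so $z_{K,j}=P(\lambda_j)z_{0,j}$. Thus $\|\f{z}_K\|\le3$ gives $\sum_jP(\lambda_j)^2\le36\kappa^2m$. By \cref{prop}(ii) and $m\le2\kappa$,
\begin{align}\label{eq:B}
    \max_{[1,\kappa]}|P|\le12\kappa^{3/2}\le\kappa^2.
\end{align}

By \cref{lem:inst}(b), $u_K>1/8$. Hence, for each integer $0\le p\le\lfloor n/32\rfloor$, there is a first index $k_p$ with $u_{k_p}\ge4p/n$. It satisfies $u_{k_p}=U_{k_p}$. We have $k_0=0$, and for $p\ge1$ \cref{lem:step} gives $u_{k_p}<(4p+2)/n$. Consequently $k_p<k_{p+1}$ and $u_{k_{p+1}}-u_{k_p}\ge2/n$, so \cref{lem:phase} applies to each of the $\lfloor n/32\rfloor$ disjoint ranges $[k_p,k_{p+1}-1]$. Adding these inequalities and using \cref{lem:roots} with \cref{eq:B}, we obtain
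\[
\frac{n}{40}\le\left\lfloor\frac{n}{32}\right\rfloor\le\sum_{\zeta\in Z(P)}\min\left\{1,\frac{16n}{|\zeta|}\right\}\le2\ln\kappa+48W\sqrt{\frac n\kappa}.
\]
Finally, $2\ln\kappa\le n/80$ by \cref{eq:n}, so $W\ge\sqrt{n\kappa}/3840$.
\end{proof}

Taking the largest $n$ allowed by \cref{eq:n} and by the prescribed $\LH$ or $M$ gives the following bounds.

\begin{corollary}\label{cor:sc}
Under \cref{ass}, a Newton--Krylov method needs $\Omega(\Gamma\sqrt\kappa)$ operations in the worst case to reach $\delta\le\mu R^2/5$, where $\Gamma$ is as follows, provided that $\kappa\ge3$ and $\Gamma^2\ge C\ln\kappa$ for a suitable absolute constant $C$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
Hessian regularity & Value-confined & Gradient-confined\\
\hline
none & $\kappa^{1/6}$ & $\kappa^{1/3}$\\
$\LH$-Lipschitz & $\min\{\kappa^{1/6},(\LH R/\mu)^{1/9}\}$ & $\min\{\kappa^{1/3},(\LH R/\mu)^{1/6}\}$\\
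$M$-quasi-self-concordant & $\min\{\kappa^{1/6},(MR/\ln\kappa)^{1/3}\}$ & $\min\{\kappa^{1/3},(MR/\ln\kappa)^{1/3}\}$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
The instance does not depend on the method, so the bounds hold for every run of a randomized method. They are consistent with the alternative in \cite[Corollary 1]{fn}. They show that its $\Oh(\sqrt\kappa\ln\kappa\ln(1/\varepsilon))$ branch cannot be made unconditional, with an absolute constant, by changing the Krylov solver, the stopping rule or the line-search.
\end{remark}

\begin{remark}
Confinement cannot simply be deleted from \cref{thm:lower}. GD with the silver step-sizes is a Newton--Krylov method with $t_k=1$, and it needs $\tilde\Oh(\kappa^{0.787})$ operations \cite{silver}. This is less than the bound $\Omega(\kappa^{5/6})$ for gradient-confined methods.
\end{remark}

\subsection{Extensions to General Convexity}
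For convex problems, \cite{fn} assumes a Lipschitz Hessian and a bounded initial sub-level set. Our instance meets both assumptions when $\mu$ is proportional to the target accuracy.

\begin{corollary}\label{cor:cvx}
Fix $L,\LH,D>0$, and let $\varepsilon$ be sufficiently small. There is a convex instance with $L$-Lipschitz gradient, $\LH$-Lipschitz Hessian, and initial sub-level set within distance $D$ of $\f{x}^*$, on which every Newton--Krylov sequence that stays in this sub-level set and reaches $\delta_K\le\varepsilon$ has work
\[
W=\Omega\left(\left(\frac{LD^2}{\varepsilon}\right)^{1/2}\left(\frac{\LH D^3}{\varepsilon}\right)^{1/9}\right)=\Omega(\varepsilon^{-11/18}).
\]
For sequences that satisfy $\|\f{g}_k\|\le\|\f{g}_0\|$ instead, the same statement holds with $1/6$ in place of $1/9$, which gives $\Omega(\varepsilon^{-2/3})$.
\end{corollary}
\begin{proof}
Take $R=D/\sqrt2$, $\mu=5\varepsilon/R^2$ and $\kappa=L/\mu$. Let $n=\lfloor(\LH R/(144\mu))^{1/(\beta+3/2)}\rfloor$. As $\varepsilon\to0$, this grows like $\kappa^{1/(\beta+3/2)}$, so \cref{eq:n} eventually holds and \cref{thm:lower} applies. By strong convexity, the initial sub-level set lies within $\sqrt{2\delta_0/\mu}\le D$ of $\f{x}^*$.
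\end{proof}

\section{A Matching Newton-Conjugate-Residual Method}\label{sec:upper}
We now show that \cref{thm:lower} is tight for quasi-self-concordant functions. The lower bound suggests aiming for about $n\approx(MR)^{2/3}$ linear systems, each with condition number about $\kappa/n$. The gradient-regularized Newton method of \cite{doikov} is guaranteed to finish within $\tilde\Oh(MR)$ systems, which is too many. The methods of \cite{ball,doikov} that use $\tilde\Oh((MR)^{2/3})$ systems extrapolate, and so do not satisfy \cref{eq:nk}. We therefore give a method within the class. Its purpose is to establish tightness, and we have not optimized its constants. Set
\begin{align}\label{eq:par}
    n=\max\{100,\lceil(2MR)^{2/3}\rceil\},\qquad b=\frac{\mu R^2}{n^2},\qquad\Lm=\frac{1}{n\mu},\qquad\alpha=10^{-5}.
\end{align}

\begin{algorithm}[htbp]
\caption{Newton-CR with a Slope Test}\label{alg:outer}
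\begin{algorithmic}[1]
\Require $\f{x}_0$, $\mu$, $\kappa$, $M$, $R$, number of attempts $N$
\State $\f{x}\gets\f{x}_0$, $\gamma\gets\sqrt{2\kappa}\,\mu R$
\While{$\gamma>\mu R/4$}
\State $\gamma\gets(1-1/n)\gamma$ \Comment{New level}
\Repeat
\State Run \cref{alg:sweep} on $(\f{x},\gamma)$ until it succeeds, at most $N$ times \Comment{One round}
\State If a run succeeded, replace $\f{x}$ by its output
\Until{all $N$ runs of the round failed}
\EndWhile
\State \Return $\f{x}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Sweep with Decreasing Regularization}\label{alg:sweep}
\begin{algorithmic}[1]
\Require $\f{x}$, $\gamma$ \Comment{Return \texttt{FAIL} at once if $\f{g}(\f{x})=\f{0}$}
\State Draw a fresh $\omega$ uniformly from $[0,1)$
\State $j\gets0$, $\f{y}_0\gets\f{x}$, $T_0\gets(1+\alpha)^\omega\,b/(1000\|\f{g}(\f{x})\|^2)$
\While{$T_j\le\Lm$}
\State $\tau_j\gets\alpha T_j$
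\State Run CR from zero on $(2\f{H}(\f{y}_j)+\f{I}/\tau_j)\f{s}_j=-\f{g}(\f{y}_j)$ until the residual has $\|\f{r}_j\|^2\le b/(100\Lm)$
\State $\f{y}_{j+1}\gets\f{y}_j+\f{s}_j$, $T_{j+1}\gets T_j+\tau_j$, $j\gets j+1$
\State \textbf{if} $f(\f{y}_j)\le f(\f{x})-\gamma\|\f{y}_j-\f{x}\|-b/1000$ \textbf{then return} $\f{y}_j$ \Comment{Success}
\State \textbf{if} $f(\f{y}_j)>f(\f{x})+b$ \textbf{then return} \texttt{FAIL}
\EndWhile
\State \Return \texttt{FAIL}
\end{algorithmic}
\end{algorithm}

Each step of a sweep is a regularized Newton step with step-size $1/2$. As in FN, the test uses the true objective. It asks for a decrease per unit distance, in the manner of Ekeland's principle \cite{ekeland} and of $\varepsilon$-subgradient descent \cite{bm}. The analysis compares a sweep with the segment from $\f{x}$ to a proximal point. The link between regularized Newton steps and proximal steps is well known; see, e.g., \cite{as}.

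We call $\f{x}$ \emph{$\gamma$-flat} if
\begin{align}\label{eq:flat}
    \varphi(\Lambda)\triangleq\max_{\f{y}}\left\{f(\f{x})-f(\f{y})-\frac{\|\f{y}-\f{x}\|^2}{2\Lambda}\right\}-\frac{\Lambda\gamma^2}{2}\le b,\qquad\forall\,0<\Lambda\le\Lm.
\end{align}

\begin{lemma}\label{lem:sweep}
Let $f$ be convex and $M$-quasi-self-concordant. If $\f{x}$ is not $\gamma$-flat, then \cref{alg:sweep} succeeds with probability at least $1/2$.
\end{lemma}
The proof is in \cref{sec:deferred}. Repeated failure is thus evidence of flatness, and flatness at one level limits the number of successes at the next.

\begin{theorem}[Operation Upper Bound]\label{thm:upper}
Let $f$ be $M$-quasi-self-concordant and satisfy \cref{ass}, with $\kappa\ge2$ and $MR\le\kappa^{3/2}$. Let $0<\vartheta<1$ and $N=\lceil C\ln(\kappa/\vartheta)\rceil$ for a sufficiently large absolute constant $C$. The points of the successful sweeps in \cref{alg:outer} form a value-confined Newton--Krylov sequence. With probability at least $1-\vartheta$, the output satisfies $\delta\le\mu R^2/4$, and the number of operations, failed sweeps included, is
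\[
\Oh\left((1+MR)^{1/3}\sqrt\kappa\,\ln^3\kappa\,\ln(\kappa/\vartheta)\right).
\]
\end{theorem}
\begin{proof}
Each $\f{s}_j$ lies in a Krylov subspace of $\f{H}(\f{y}_j)$ and $\f{g}(\f{y}_j)$. The value $f(\f{x})$ in \cref{alg:outer} never increases. So every point that is retained, or at which derivatives are evaluated, has $f\le f(\f{x}_0)+b$. This proves the first claim.

Throughout the run $\gamma\ge\mu R/5$, so $b/(\gamma\Lm)\le25\gamma/n$. Suppose $\f{x}$ is $\gamma$-flat. For $0<\|\f{y}-\f{x}\|\le\gamma\Lm$, the choice $\Lambda=\|\f{y}-\f{x}\|/\gamma$ in \cref{eq:flat} gives $f(\f{x})-f(\f{y})\le b+\gamma\|\f{y}-\f{x}\|$. Beyond that radius, convexity gives $f(\f{x})-f(\f{y})\le(\gamma+b/(\gamma\Lm))\|\f{y}-\f{x}\|$. Hence
\begin{align}\label{eq:cert}
    f(\f{x})-f(\f{y})\le b+(1+25/n)\gamma\|\f{y}-\f{x}\|,\qquad\forall\f{y}.
\end{align}
The initial pair $(\f{x}_0,\gamma)$ satisfies \cref{eq:cert} too, because $\|\f{g}_0\|^2\le2L\delta_0\le\gamma^2$.

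Call a round \emph{wrong} if all its runs fail although $\f{x}$ is not $\gamma$-flat. Consider a level $\gamma$ that no wrong round precedes. Its starting point $\f{x}$ satisfies \cref{eq:cert} with $\gamma/(1-1/n)$ in place of $\gamma$. Suppose that $\ell$ successes at this level lead to a point $\f{y}$, and let $\Delta=f(\f{x})-f(\f{y})$. The success test with the triangle inequality, and then \cref{eq:cert}, give
\[
\Delta\ge\gamma\|\f{y}-\f{x}\|+\frac{\ell b}{1000}\ge\Delta-b-\frac{26\Delta}{n}+\frac{\ell b}{1000}.
\]
Thus $\ell\le1000(1+26n\Delta/(\mu R^2))$. The decreases $\Delta$ of all levels add up to at most $\mu R^2$, and there are $I=\Oh(n\ln\kappa)$ levels. So the algorithm ends, or has its first wrong round, within $1001I+26000n=\Oh(n\ln\kappa)$ rounds. By \cref{lem:sweep}, each round is wrong with conditional probability at most $2^{-N}$. Since $n=\Oh(\kappa)$, a union bound shows that no round is wrong with probability at least $1-\vartheta$.

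On this event, the output satisfies \cref{eq:cert} with $\gamma\le\mu R/4$. Take $\f{y}=\f{x}^*$ and use $\|\f{x}-\f{x}^*\|\le\sqrt{2\delta/\mu}$. This gives
\[
\delta\le b+\frac{5\mu R}{16}\sqrt{\frac{2\delta}{\mu}}\le b+\frac\delta2+\frac{25}{256}\mu R^2,
\]
and therefore $\delta\le\mu R^2/4$.

It remains to bound the cost of a sweep. Every gradient evaluated has $\|\f{g}\|^2\le4L\mu R^2$, so $\Lm\|\f{g}\|^2/b\le4n\kappa$. Hence a sweep has $\Oh(\ln\kappa)$ steps, and by \cref{prop}(iii) step $j$ takes $\Oh(\sqrt{1+2L\tau_j}\,\ln\kappa)$ operations. The $\tau_j$ grow geometrically and do not exceed $\Lm$, so a sweep takes $\Oh((\ln\kappa+\sqrt{\kappa/n})\ln\kappa)$ operations. There are $\Oh(Nn\ln\kappa)$ sweeps, and $n=\Oh(\sqrt{n\kappa})$. The total is $\Oh(N\sqrt{n\kappa}\ln^3\kappa)$.
\end{proof}

Repeating \cref{alg:outer} with $R/2,R/4,\ldots$ reaches $\delta\le\varepsilon$ in $\tilde\Oh(\sqrt\kappa\,[(MR)^{1/3}+\ln(\mu R^2/\varepsilon)])$ operations. Together with \cref{thm:lower}, this determines the complexity of the class.

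\begin{corollary}[Optimal Operation Complexity]\label{cor:tight}
Let $\kappa\ge4$ and $0\le MR\le\sqrt\kappa$. Consider value-confined Newton--Krylov methods that reach $\delta\le\mu R^2/5$ within a given number of operations, with probability at least $1/2$, on every $M$-quasi-self-concordant instance of \cref{ass}. Up to powers of $\ln\kappa$, the least such number is
\[
(1+MR)^{1/3}\sqrt\kappa.
\]
\end{corollary}
\begin{proof}
For the upper bound, apply \cref{thm:upper} twice with $\vartheta=1/4$. For the lower bound, let $n=\lfloor(MR/(5\ln\kappa))^{2/3}\rfloor$, which is at most $(\kappa/33)^{1/3}$. If $n\ge160\ln\kappa$, apply \cref{thm:lower} with $\beta=3$. Otherwise $MR=\Oh(\ln^{5/2}\kappa)$, and a bound of $\Omega(\sqrt\kappa)$ suffices. Quadratics provide it: they have $M=0$, a Newton--Krylov sequence of work $W$ on a quadratic stays in $\f{x}_0+\mathcal{K}_W(\f{H}_0,\f{g}_0)$, and the Chebyshev error bound for this subspace is attained in the worst case \cite{greenbaum}.
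\end{proof}

\begin{remark}
The scale $MR\approx\sqrt\kappa$ arises in logistic regression. For the average logistic loss of data in the unit ball, with ridge term $\frac\mu2\|\f{x}\|^2$ and $\f{x}_0=\f{0}$, one may take $M=1$, $L=1/4+\mu$ and $R=\mu^{-1/2}$. At this scale the optimal Newton--Krylov complexity over the quasi-self-concordant class is $\tilde\Theta(\kappa^{2/3})$. We do not claim the lower bound for logistic regression itself.
\end{remark}

\section{Conclusion}
A descent method that discards its Krylov subspace at each outer iteration needs polynomially more operations than NAG in the worst case, however its inner and outer solvers are coupled. For quasi-self-concordant functions with $MR\le\sqrt\kappa$, the loss of the best value-confined method is $(1+MR)^{1/3}$ up to logarithms. To avoid it, a descent method must use a direction from outside the current Krylov subspace. Extrapolation and accumulated directions are known to suffice \cite{optms,tupitsa}. Warm-starting the inner solver, as in \cite{martens}, also falls outside our lower bound. We have not determined the exact exponent under a Lipschitz Hessian, nor the complexity of Newton--Krylov methods without confinement.

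\begin{thebibliography}{99}
\small
\bibitem{silver} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. \emph{J. ACM}, 72(2), 2025.
\bibitem{ass} Y.~Arjevani, O.~Shamir, and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 178, 2019.
\bibitem{as} H.~Attouch and B.~F. Svaiter. A continuous dynamical Newton-like approach to solving monotone inclusions. \emph{SIAM J. Control Optim.}, 49, 2011.
\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.}, 4, 2010.
\bibitem{bm} D.~P. Bertsekas and S.~K. Mitter. A descent numerical method for optimization problems with nondifferentiable cost functionals. \emph{SIAM J. Control}, 11, 1973.
\bibitem{optms} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. \emph{NeurIPS}, 2022.
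\bibitem{ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{arc} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I. \emph{Math. Program.}, 127, 2011.
\bibitem{dembo} R.~S. Dembo and T.~Steihaug. Truncated-Newton algorithms for large-scale unconstrained optimization. \emph{Math. Program.}, 26, 1983.
\bibitem{divil} M.~Divilkovskiy. Adaptive gradient descent breaks the silver rate. arXiv:2612.38130, 2026.
\bibitem{doikov} N.~Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.
\bibitem{ew} S.~C. Eisenstat and H.~F. Walker. Globally convergent inexact Newton methods. \emph{SIAM J. Optim.}, 4, 1994.
\bibitem{ekeland} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47, 1974.
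\bibitem{gltr} N.~I.~M. Gould, S.~Lucidi, M.~Roma, and Ph.~L. Toint. Solving the trust-region subproblem using the Lanczos method. \emph{SIAM J. Optim.}, 9, 1999.
\bibitem{greenbaum} A.~Greenbaum. \emph{Iterative Methods for Solving Linear Systems}. SIAM, 1997.
\bibitem{gsw} B.~Grimmer, K.~Shu, and A.~L. Wang. On randomization in smooth convex optimization and beating the silver exponent. arXiv:2612.42935.
\bibitem{jeong} Y.~Jeong and Y.~Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
\bibitem{krylovcrn} R.~Jiang, P.~Raman, S.~Sabach, A.~Mokhtari, M.~Hong, and V.~Cevher. Krylov cubic regularized Newton: A subspace second-order method with dimension-free convergence rate. \emph{AISTATS}, 2024.
\bibitem{kuruzov} I.~Kuruzov, I.~Dorofeev, and A.~Gasnikov. Forgetting matters: When subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.
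\bibitem{fn} A.~Lim and F.~Roosta. Faithful-Newton framework: Bridging inner and outer solvers for enhanced optimization. arXiv:2506.13154, 2025.
\bibitem{machen} J.~Ma and Y.~Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
\bibitem{martens} J.~Martens. Deep learning via Hessian-free optimization. \emph{ICML}, 2010.
\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Yu.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{newtonmr} F.~Roosta, Y.~Liu, P.~Xu, and M.~W. Mahoney. Newton-MR: Inexact Newton method with minimum residual sub-problem solver. \emph{EURO J. Comput. Optim.}, 10, 2022.
\bibitem{royer} C.~W. Royer, M.~O'Neill, and S.~J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. \emph{Math. Program.}, 180, 2020.
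\bibitem{steihaug} T.~Steihaug. The conjugate gradient method and trust regions in large scale optimization. \emph{SIAM J. Numer. Anal.}, 20, 1983.
\bibitem{tsai} C.-E. Tsai, I.~Fatkhullin, L.~Zhang, and N.~He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.
\bibitem{tupitsa} N.~Tupitsa. CaCuTe meets SESOP: Better theory and practice with Lipschitz Hessians. arXiv:2610.06557, 2026.
\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of \cref{lem:inst}]
(a) The Gram matrix of the $\f{a}_i$ is $\f{I}+\f{1}\f{1}^\top/n$. Hence $\sum_i\f{a}_i\f{a}_i^\top\preceq2\f{I}$ and $\|\f{a}_i\|\le\sqrt2$. Since $0\le\psi''\le S$ and $1+2S\le\kappa$, we have $\f{I}\preceq\f{H}\preceq\kappa\f{I}$. All terms of $f$ are nonnegative, so $\delta_0\le f(\f{x}_0)\le1/2+1/(8\kappa)<1$.

With the first choice of $\psi$, we have $|\psi'''|\le3Sn^{3/2}$. So the Hessian is Lipschitz with constant $2\sqrt2\cdot3Sn^{3/2}\le144n^{\beta+3/2}$. With the second choice, $|\psi'''|\le3n^{3/2}(\ln\kappa)(\psi''+1/2)$. Padding the $\f{a}_i$ with zeros, we obtain for all directions $\f{h},\f{h}'$ that
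\[
D^3f[\f{h},\f{h},\f{h}']\le3\sqrt2\,n^{3/2}(\ln\kappa)\|\f{h}'\|\sum_i\left(\psi''(w_i)+\tfrac12\right)\lr{\f{a}_i,\f{h}}^2\le5n^{3/2}(\ln\kappa)\|\f{h}'\|\,\|\f{h}\|_{\f{H}}^2.
\]

(b) At the point with $u=1$, $y_i=(1-i/n)/\sqrt n$ and $\f{z}=\f{0}$, all the $w_i$ vanish. Thus $f^*\le\frac1{2n}\sum_i(1-i/n)^2\le1/6$. If $u\le1/8$, then $\delta\ge49/128-1/6>1/5$.

(c) We have $\psi''=S$ on $[n^{-3/2}/2,\infty)$. So $w>n^{-3/2}$ implies $\psi(w)\ge S/(8n^3)$ and $\psi'(w)\ge S/(2n^{3/2})$.

For a value-confined sequence, $f(\f{x}_k)<2$. This gives $\|\f{v}_k\|,\|\f{z}_k\|\le2$ and $\psi(w_{k,i})<2=S/(8n^3)$, and \cref{eq:conf} follows.

For a gradient-confined sequence, $\|\f{g}_0\|^2\le5/4$ gives $\|\f{x}_k-\f{x}^*\|\le\|\f{g}_k\|\le2.2$. Since $\f{z}^*=\f{0}$ and $\|\f{v}^*\|^2\le2f^*\le1/3$, we get $\|\f{v}_k\|,\|\f{z}_k\|\le3$. Finally, $\partial f/\partial y_i=y_i-\psi'(w_i)$, so $\psi'(w_{k,i})\le5.2<8=S/(2n^{3/2})$.
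\end{proof}

\begin{proof}[Proof of \cref{lem:sweep}]
Let $\varrho=\sqrt{b\Lm}=Rn^{-3/2}$. By \cref{eq:par}, $M\varrho\le1/2$. So by \cref{eq:stable}, the Hessians at any two points within distance $\varrho$ are within a factor $2$ of each other.

\medskip\noindent\textbf{Step 1: a reference segment.}
Let $\f{z}$ be the maximizer in \cref{eq:flat} for a given $\Lambda$, and let $\f{p}=\f{g}(\f{z})=(\f{x}-\f{z})/\Lambda$. The function $\varphi$ is differentiable, with $\varphi'(\Lambda)=(\|\f{p}\|^2-\gamma^2)/2$, and convexity gives $\varphi(\Lambda)\le\Lambda\|\f{g}(\f{x})\|^2/2$. Since $\f{x}$ is not flat, there is a smallest $\Lambda\in(0,\Lm)$ with $\varphi(\Lambda)=b$. Fix it, together with its $\f{z}$ and $\f{p}$. Then $\nu\triangleq\varphi'(\Lambda)\ge0$ and $\Lambda\ge2b/\|\f{g}(\f{x})\|^2$. Monotonicity of the gradient gives $\|\f{p}\|\le\|\f{g}(\f{x})\|$. Consequently,
\begin{align}\label{eq:T0}
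    T_0\le\Lambda/1000,\qquad T_0\|\f{p}\|^2\le b/500.
\end{align}
Define
\[
F(\f{y})=f(\f{y})-f(\f{z})-\lr{\f{p},\f{y}-\f{z}},\qquad B=F(\f{x}),\qquad h(T)=F(\f{x}-T\f{p}).
\]
The function $F$ is convex and nonnegative, vanishes at $\f{z}$, and has the same Hessian as $f$. The equation $\varphi(\Lambda)=b$ reads
\begin{align}\label{eq:b}
    B+\Lambda\nu=b.
\end{align}
In particular, $0\le h\le B\le b$ on $[0,\Lambda]$. Since $h(\Lambda)=h'(\Lambda)=0$, integration by parts gives $\int_0^\Lambda Th''(T)\,dT=B$.

\medskip\noindent\textbf{Step 2: the random offset.}
The grid $T_j=(1+\alpha)^jT_0$ is random only through $\omega$, and $\Lambda$ and $h$ do not depend on $\omega$. Let $J$ be the first index with $T_J\ge\Lambda/100$, so that $T_J\le0.0101\Lambda$. The points $\ln T_j$ form a uniformly shifted grid of spacing $\ln(1+\alpha)$. Hence
\[
\mathbb{E}\sum_{j<J}\tau_j^2h''(T_j)\le\frac{\alpha^2}{\ln(1+\alpha)}\int_0^\Lambda Th''(T)\,dT\le2\alpha b.
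\]
By Markov's inequality, the sum is at most $4\alpha b$ with probability at least $1/2$. Fix such an $\omega$. We show that the sweep succeeds. Put
\[
E_j=8\tau_j^2h''(T_j)+\frac{\tau_jb}{50\Lambda}+\frac{17\tau_jT_jb}{\Lambda^2}.
\]
Since $\sum_{j<J}\tau_j\le T_J$ and $\sum_{j<J}\tau_jT_j\le T_J^2/2$,
\begin{align}\label{eq:E}
    \sum_{j<J}E_j\le(0.00032+0.00021+0.00087)\,b\le b/500.
\end{align}

\medskip\noindent\textbf{Step 3: one Newton step.}
Consider the points $\f{y}_0,\ldots,\f{y}_J$ generated when the two exit tests are ignored. Let
\[
F_j=F(\f{y}_j),\qquad\f{w}_j=\f{s}_j+\tau_j\f{p},\qquad Q_j=\sum_{i<j}\frac{\|\f{w}_i\|^2}{2\tau_i},\qquad\theta_j=\frac{\tau_j}{\Lambda-T_j}.
\]
For $j<J$ we have $\theta_j\le2\tau_j/\Lambda\le\alpha$. We prove by induction on $j<J$ that
\begin{align}\label{eq:rec}
    F_{j+1}+\tfrac32(Q_{j+1}-Q_j)\le(1-\theta_j)F_j+E_j.
\end{align}
Assume this for all smaller indices. Summing and using \cref{eq:E}, we get
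\begin{align}\label{eq:ind}
    F_j+\tfrac32Q_j\le B+b/500\le1.002\,b.
\end{align}
Drop the index $j$ from $\tau,\theta,\f{s},\f{w},\f{r}$, and write $\f{H}=\f{H}(\f{y}_j)$. The deviation from the reference segment is
\[
\f{e}\triangleq\f{y}_j-(\f{x}-T_j\f{p})=T_0\f{p}+\sum_{i<j}\f{w}_i.
\]
By the Cauchy--Schwarz inequality, \cref{eq:T0} and \cref{eq:ind},
\begin{align}\label{eq:e}
    \|\f{e}\|^2\le T_j\left(T_0\|\f{p}\|^2+2Q_j\right)\le2T_jb\le\varrho^2/50.
\end{align}
So the Hessian is at least $\f{H}/2$ on the segment from $\f{y}_j$ to $\f{y}_j-\f{e}$. This gives $\|\f{p}\|_{\f{H}}^2\le2h''(T_j)$. It also gives $F_j+h(T_j)-2F(\f{y}_j-\f{e}/2)\ge\|\f{e}\|_{\f{H}}^2/8$, and hence $\|\f{e}\|_{\f{H}}^2\le17b$, because $F\ge0$.

Split the step as $\f{s}=\f{d}+\f{u}$, where
\[
\f{d}=\theta(\f{z}-\f{y}_j)=-\tau\f{p}-\theta\f{e},\qquad\f{u}=\f{w}+\theta\f{e}.
\]
The residual is $\f{r}=-\f{g}(\f{y}_j)-(2\f{H}+\f{I}/\tau)\f{s}$, so $\nabla F(\f{y}_j)=-2\f{Hs}-\f{w}/\tau-\f{r}$. By Young's inequality,
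\begin{align*}
\lr{\nabla F(\f{y}_j),\f{u}}+\tfrac32\|\f{u}\|_{\f{H}}^2
&=-\tfrac12\|\f{u}\|_{\f{H}}^2-2\lr{\f{u},\f{Hd}}-\frac{\|\f{w}\|^2}{\tau}-\lr{\f{w},\f{r}+\frac{\theta\f{e}}{\tau}}-\theta\lr{\f{r},\f{e}}\\
&\le2\|\f{d}\|_{\f{H}}^2-\frac{3\|\f{w}\|^2}{4\tau}+2\tau\|\f{r}\|^2+\frac{2\theta^2\|\f{e}\|^2}{\tau}.
\end{align*}
The three positive terms satisfy
\begin{gather*}
2\|\f{d}\|_{\f{H}}^2\le8\tau^2h''(T_j)+68\theta^2b\le8\tau^2h''(T_j)+\frac{\tau T_jb}{\Lambda^2},\\
2\tau\|\f{r}\|^2\le\frac{\tau b}{50\Lambda},\qquad\frac{2\theta^2\|\f{e}\|^2}{\tau}\le\frac{16\tau T_jb}{\Lambda^2}.
\end{gather*}
Therefore
\begin{align}\label{eq:key}
    \lr{\nabla F(\f{y}_j),\f{u}}+\tfrac32\|\f{u}\|_{\f{H}}^2\le E_j-\frac{3\|\f{w}\|^2}{4\tau}.
\end{align}
Stability of the Hessian also gives
\begin{align}\label{eq:taylor}
    F(\f{y}_j+\f{h})\le F_j+\lr{\nabla F(\f{y}_j),\f{h}}+\|\f{h}\|_{\f{H}}^2\qquad\text{whenever }\|\f{h}\|\le\varrho.
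\end{align}

We claim that $\|\f{u}\|\le\varrho/2$. Otherwise $\sigma\triangleq\varrho/(2\|\f{u}\|)<1$, and $\|\f{w}\|\ge\|\f{u}\|/2$ by \cref{eq:e}. Then \cref{eq:key} and \cref{eq:taylor} yield
\[
0\le F(\f{y}_j+\sigma\f{u})\le F_j+E_j-\frac{3\sigma\|\f{w}\|^2}{4\tau}\le2b-\frac{3\varrho^2}{64\tau}.
\]
This is impossible, since $\tau\le\alpha\Lm$ implies $\varrho^2/\tau\ge b/\alpha$.

So \cref{eq:taylor} applies to $\f{h}=\f{u}/(1-\theta)$. We have $\f{y}_{j+1}=(1-\theta)(\f{y}_j+\f{h})+\theta\f{z}$ and $F(\f{z})=0$. By convexity,
\[
F_{j+1}\le(1-\theta)F(\f{y}_j+\f{h})\le(1-\theta)F_j+\lr{\nabla F(\f{y}_j),\f{u}}+\tfrac32\|\f{u}\|_{\f{H}}^2.
\]
Together with \cref{eq:key}, this proves \cref{eq:rec}. In particular, \cref{eq:ind} holds for all $j\le J$.

\medskip\noindent\textbf{Step 4: the exit tests.}
We have $f(\f{x})-f(\f{y}_j)=B-F_j-\sum_{i<j}\lr{\f{p},\f{s}_i}$. Also, $\gamma\|\f{s}_i\|\le\tau_i\gamma^2/2+\|\f{s}_i\|^2/(2\tau_i)$, which implies $-\lr{\f{p},\f{s}_i}-\gamma\|\f{s}_i\|\ge\tau_i\nu-\|\f{w}_i\|^2/(2\tau_i)$. Hence, for all $j\le J$,
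\begin{align}\label{eq:gain}
    f(\f{x})-f(\f{y}_j)-\gamma\|\f{y}_j-\f{x}\|\ge B-F_j-Q_j+(T_j-T_0)\nu.
\end{align}
By \cref{eq:ind}, the right-hand side is at least $-b/500$. So the sweep does not return \texttt{FAIL} before it has tested $\f{y}_J$ for success.

Next, $\prod_{j<J}(1-\theta_j)=(\Lambda-T_J)/(\Lambda-T_0)\le1-(T_J-T_0)/\Lambda$, and $T_J-T_0\ge0.009\Lambda$. By \cref{eq:rec} and \cref{eq:E}, it follows that $F_J\le0.991B+b/500$. One third of this inequality plus two thirds of \cref{eq:ind} at $j=J$ gives $F_J+Q_J\le0.997B+b/500$. Using \cref{eq:b}, the right-hand side of \cref{eq:gain} at $j=J$ is therefore at least
\[
0.003B+0.009\Lambda\nu-\frac{b}{500}\ge0.003\,b-\frac{b}{500}=\frac{b}{1000}.
\]
Thus the sweep succeeds at $\f{y}_J$ if it has not succeeded earlier.
\end{proof}

\end{document}
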